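# A short convergence proof for coordinate great circle descent

Claude

*Autonomous unpublished manuscript*

Coordinate great circle descent minimizes a penalized loss under a unit-norm constraint. We give a short, self-contained proof of the convergence result of Zeng and Wu (2013). If the objective is continuous and has a unique minimizer on each coordinate great circle, then every cluster point of the iterates is a coordinate minimum point. Such a point is stationary when the loss and the penalties are differentiable, the penalties only from the right at zero. The proof uses no theory of closed maps and computes no spherical gradient. Under the same continuity and uniqueness assumptions, the whole sequence converges if there are finitely many coordinate minimum points. A smooth example with four variables shows that it need not converge in general.

AMS 2000 subject classifications: Primary 90C26; secondary 65K05.

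Keywords and phrases: Cluster point, Coordinate descent, Great circle, Stationary point, Unit-norm constraint.

## 1. INTRODUCTION

In the single-index model $E(Y\mid X)=m(X^T\beta)$ with unknown link $m$, the length of $\beta$ is not identifiable and is usually fixed at one. Penalized estimation then leads to problems of the form

$$
\min_{\beta\in\mathbb R^p}\ Q(\beta)=\ell(\beta)+\sum_{j=1}^p\rho_j(|\beta_j|)\qquad\text{subject to }\|\beta\|=1, \tag{1}
$$

where $\ell$ is a loss and each $\rho_j$ is a penalty on $[0,\infty)$ with its tuning parameter absorbed. Zeng and Wu (2013) proposed solving (1) by cyclic minimization over great circles through the coordinate vectors $e_1,\dots,e_p$. Their main result, convergence to a stationary point, has two parts. Their Theorem 1 gives convergence to a coordinate minimum point when the minimizer on each circle is unique. Their Theorem 2 shows that such a point is stationary under differentiability assumptions.

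For the first part they follow Luenberger and Ye (2008). That route needs the global convergence theorem of Zangwill (1969), closedness of the search map, and a rule for composing closed maps. It also meets an obstacle on the sphere: the $j$th update is skipped at the poles $\pm e_j$, and its map need not be closed there (Remark 1). For the second part they calculate the spherical directional derivative of each term of $Q$. We know of no other proof for this algorithm.

We replace both arguments. The first proof rests on the observation that a searched circle can be recovered from either end of the step. A cluster point can therefore be followed both forward and backward through the cycle of updates, and the pole never has to be examined. The second proof uses only the form of a first-order expansion, not the values of its coefficients. Both need nothing beyond compactness and the chain rule.

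The closest arguments are those for Euclidean block coordinate descent. Using uniqueness to identify the limits of consecutive iterates is classical; see Bertsekas (1999, Proposition 2.7.1), Tseng (2001, Theorem 4.1) and Razaviyayn et al. (2013, Theorem 2). The last two also exploit the fact that not every block is needed for this identification. Deducing stationarity from additivity of the directional derivative is the idea of Tseng (2001, Lemma 3.1), also used by Zeng and Wu. These Euclidean results, like the manifold version of Peng and Vidal (2023), concern product domains and do not cover great circle descent.

The word "convergence" needs care. The closed-map theorem behind the original result asserts that every cluster point is a solution, and this is the statement we prove. Read as a claim about the whole sequence, Theorem 1 of Zeng and Wu is false, as we show for $p=4$.

Section 2 describes the algorithm, and Section 3 contains the complete proof. Section 4, on which that proof does not depend, treats the whole sequence. Section 5 gives closing comments.

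## 2. COORDINATE GREAT CIRCLE DESCENT ALGORITHM

Throughout, $p\ge2$ and $Q$ is continuous on the unit sphere. Continuity is implicit in the closed-map argument of Zeng and Wu, and it follows from the hypotheses of their Theorem 2.

For a unit vector $\beta\ne\pm e_j$, the only great circle through $\beta$ and $e_j$ is

$$
\mathcal C(\beta,e_j)=\Big\{e_j\cos t+\frac{\beta-\beta_je_j}{\|\beta-\beta_je_j\|}\sin t:\ 0\le t\le2\pi\Big\}. \tag{2}
$$

This parametrization is continuous in $\beta\ne\pm e_j$, uniformly in $t$.

The algorithm starts from any unit vector $\beta^0$. Step $n\ge1$ has the *index* $j\in\{1,\dots,p\}$ with $j\equiv n\pmod p$. If $\beta^{n-1}=\pm e_j$, the step is skipped and $\beta^n=\beta^{n-1}$. Otherwise $\beta^n$ minimizes $Q$ over $\mathcal C(\beta^{n-1},e_j)$.

We call $\beta^{n-1}$ and $\beta^n$ the *ends* of the step. If either end $a$ differs from $\pm e_j$, then the step was not skipped, the circle searched was $\mathcal C(a,e_j)$, and both ends lie on it.

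## 3. CONVERGENCE ANALYSIS

A unit vector $\beta^*$ is a *coordinate minimum point* if it minimizes $Q$ over $\mathcal C(\beta^*,e_j)$ for every $j$ with $\beta^*\ne\pm e_j$.

**Theorem 1.** *Let $Q$ be continuous, with at most one minimizer on each circle $\mathcal C(\beta,e_j)$. Then every cluster point of $(\beta^n)$ is a coordinate minimum point.*

*Proof.* The values $Q(\beta^n)$ decrease to a limit $q$. Hence $Q\ge q$ on every circle searched, and $Q=q$ at every cluster point. Let $A_j$ be the set of cluster points of $(\beta^{kp+j})_{k\ge0}$, so that $A_0=A_p$. Fix a cluster point $\beta^*$.

*Claim. If $\beta^*\ne\pm e_j$ and $\beta^*$ lies in one of $A_{j-1}$ and $A_j$, then it lies in both, and it minimizes $Q$ over $\mathcal C=\mathcal C(\beta^*,e_j)$.*

Take a subsequence of the steps of index $j$ along which one end $a_k$ tends to $\beta^*$, and call the other end $b_k$. For large $k$ the circle searched is $\mathcal C(a_k,e_j)$, which tends to $\mathcal C$ by (2). So $Q\ge q$ on $\mathcal C$, and any cluster point $b$ of $(b_k)$ lies on $\mathcal C$. Since $Q(b)=Q(\beta^*)=q$, both points minimize $Q$ over $\mathcal C$. Uniqueness gives $b=\beta^*$. Thus $b_k\to\beta^*$, which proves the claim.

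Now arrange $A_1,\dots,A_p$ in a cycle, with edge $j$ joining $A_{j-1}$ to $A_j$. The point $\beta^*$ lies in one of these sets, and the claim carries it in either direction across every edge $j$ with $\beta^*\ne\pm e_j$. At most one edge is excluded, and a cycle with one edge removed is still connected. So $\beta^*$ lies in every $A_j$, and the claim shows that it is a coordinate minimum point. □

Since the sphere is compact, cluster points exist, and the distance from $\beta^n$ to the set of coordinate minimum points tends to zero.

A unit vector $\beta^*$ is a *stationary point* if, for every unit vector $\alpha$,

$$
Q_s'(\beta^*;\alpha)=\lim_{\delta\downarrow0}\frac1\delta\Big\{Q\Big(\frac{\beta^*+\delta\alpha}{\|\beta^*+\delta\alpha\|}\Big)-Q(\beta^*)\Big\}\ge0 .
$$

**Theorem 2.** *Let $\ell$ be differentiable, and let each $\rho_j$ be differentiable on $(0,\infty)$ and right-differentiable at $0$. Then every coordinate minimum point $\beta^*$ is stationary.*

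*Proof.* Put $z=(\beta^*+\xi)/\|\beta^*+\xi\|$ for small $\xi\in\mathbb R^p$. By the chain rule, $\ell(z)$ is differentiable at $\xi=0$, and so is $\rho_j(|z_j|)$ if $\beta_j^*\ne0$. If $\beta_j^*=0$, then $|z_j|=|\xi_j|+o(\|\xi\|)$, so $\rho_j(|z_j|)=\rho_j(0)+\rho_j'(0^+)|\xi_j|+o(\|\xi\|)$. Hence there are constants $g_j,c_j$ with

$$
Q(z)-Q(\beta^*)=\sum_{j=1}^p\big(g_j\xi_j+c_j|\xi_j|\big)+o(\|\xi\|). \tag{3}
$$

For $\xi=\pm\delta e_j$ the left side is nonnegative, because $z$ equals $\beta^*$ or lies on $\mathcal C(\beta^*,e_j)$. Therefore $c_j\ge|g_j|$ for each $j$, and (3) gives $Q_s'(\beta^*;\alpha)=\sum_j(g_j\alpha_j+c_j|\alpha_j|)\ge0$. □

Under the hypotheses of both theorems, every cluster point of the algorithm is thus stationary.

**Remark 1.** The update maps need not be closed under these hypotheses. The function $Q(\beta)=-\sum_j\beta_j$ has a unique minimizer on every coordinate great circle. The update of index $1$ fixes $e_1$, but it sends $e_1\cos t+e_2\sin t$ to $(e_1+e_2)/\sqrt2$ for all $0<t<\pi$.

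## 4. CONVERGENCE ISSUES FOR THE WHOLE SEQUENCE

A standard argument, going back to Ostrowski (1966), gives a single limit under a finiteness condition.

**Corollary 1.** *Under the hypotheses of Theorem 1, $\|\beta^n-\beta^{n-1}\|\to0$. If there are only finitely many coordinate minimum points, then $(\beta^n)$ converges to one of them.*

*Proof.* Suppose that the two ends tend to $a$ and $b$ along a subsequence of the steps of index $j$. If either limit differs from $\pm e_j$, the proof of the claim gives $a=b$. Otherwise, by Theorem 1, both minimize $Q$ over $\mathcal C(e_j,e_i)$ for any $i\ne j$, and again $a=b$. By compactness, the increments tend to zero. A sequence that approaches a finite set with vanishing increments converges. □

The finiteness condition cannot simply be dropped, even if uniqueness is required of local minimizers.

**Proposition 1.** *For $p=4$ and zero penalties, there are a $C^\infty$ loss and a starting point such that $Q$ has exactly one local minimizer on every coordinate great circle, but $(\beta^n)$ does not converge.*

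The construction uses a spiral of the "Mexican hat" type known from gradient methods (Curry, 1944; Palis and de Melo, 1982; Absil et al., 2005). Bolte and Pauwels (2022) obtained nonconvergence of Euclidean coordinate descent by a different construction.

*Proof.* **Step 1: a function on $\mathbb R^3$.** Write $y=(u,w)\in\mathbb R^2\times\mathbb R$, let $(r,\theta)$ be polar coordinates of $u$, and let $B_R=\{\|y\|\le R\}$. Set $h(u)=0$ for $r\le1$, and

$$
h(u)=\exp\{-t+2\sin(t-\theta)\},\qquad t=\frac1{r-1},\qquad\text{for }r>1.
$$

As $r\downarrow1$, each derivative of $h$ is bounded by a polynomial in $t$ times $e^{-t}$, so $h$ is $C^\infty$. In the same limit, $\|\nabla h\|=O(t^2h)$. There is no critical point with $r>1$, since $(\partial_t+\partial_\theta)\log h=-1$.

Choose a smooth $\chi\ge0$ that equals $1$ on $B_2$ and $0$ outside $B_3$. Let $M>0$ bound the operator norm of the Hessian of $\chi(y)h(u)$. Choose a smooth convex $\Psi$ that vanishes on $(-\infty,4]$, has $\Psi'>0$ on $(4,\infty)$, and is affine on $[9,\infty)$. With $\kappa=1/8$ and $\varepsilon=\kappa^2/(2M)$, define

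$$
f(y)=w^2+\Psi(\|y\|^2)+\varepsilon\chi(y)h(u).
$$

Let $v_1,\dots,v_4$ be the affinely independent points $(0,0,4)$, $(1,0,4)$, $(0,1,4)$, $(0,0,5)$. Consider a line through some $v_j$, with unit direction $d=(d_u,d_w)$. If it meets $B_3$, then $|d_w|\ge\kappa$, and the second derivative of $f$ along it is at least $2\kappa^2-\varepsilon M>0$. If it misses $B_3$, that derivative is at least $2\Psi'(\|y\|^2)>0$. So $f$ is strictly convex and coercive on every such line.

**Step 2: transfer to the sphere.** Put $\sigma=\sum_j\beta_j$. For $\sigma\ne0$ define

$$
P(\beta)=\frac1\sigma\sum_j\beta_jv_j,\qquad Q(\beta)=-\operatorname{sign}(\sigma)\,e^{-f(P(\beta))},
$$

and let $Q=0$ where $\sigma=0$. By affine independence, $\|P(\beta)\|$ has exact order $1/|\sigma|$ as $\sigma\to0$ on the sphere. Outside $B_3$, $f$ is a positive definite quadratic form plus a constant. Hence $Q$ and all its derivatives tend to zero as $\sigma\to0$, and $Q$ is $C^\infty$ on the sphere. Take $\ell$ to be any smooth extension to $\mathbb R^4$.

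The map $P$ is central projection onto the hyperplane $\sigma=1$, followed by an affine isomorphism. It is therefore a diffeomorphism from the hemisphere $\sigma>0$ onto $\mathbb R^3$. It carries the half of any great circle through $e_j$ that lies in this hemisphere onto a line through $v_j$.

On that half circle, $Q$ is negative, and it strictly decreases and then strictly increases. Since $Q$ is odd, it has exactly one local minimizer on the full circle. If the algorithm starts in the hemisphere, it stays there. The points $y_n=(u_n,w_n)=P(\beta^n)$ then arise from minimizing $f$ along lines through $v_1,\dots,v_4$ in turn.

**Step 3: the iterates keep $r_n>1$.** The function $f$ is nonnegative and coercive, and its zero set is the disc $\{w=0,\ r\le1\}$. Choose $y_0=(u_0,0)$ with $r_0>1$ so close to $1$ that $\{f\le f(y_0)\}$ lies in the interior of $B_2$. All iterates remain in this compact sublevel set, so no step is skipped.

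On $B_2$ we have $f=w^2+\varepsilon h(u)$. Optimality along the line searched gives $2w_nd_w+\varepsilon\nabla h(u_n)^Td_u=0$. Thus, for all $n\ge0$,

$$
|w_n|\le\frac{\varepsilon}{2\kappa}\|\nabla h(u_n)\|. \tag{4}
$$

Let $\delta_n=\|u_{n+1}-u_n\|$. Since $\nabla h$ is $M$-Lipschitz on $\{r\le2\}$, (4) yields

$$
\delta_n\le\frac{|w_n|+|w_{n+1}|}{\kappa}\le\frac{2\|\nabla h(u_n)\|+M\delta_n}{4M}.
$$

Because $\nabla h$ vanishes on $\{r=1\}$, it follows that, whenever $r_n>1$,

$$
\delta_n\le\frac{2\|\nabla h(u_n)\|}{3M}\le\frac23(r_n-1). \tag{5}
$$

By induction $r_n>1$ for all $n$, and $t_n=1/(r_n-1)$ satisfies $t_{n+1}\le3t_n$.

**Step 4: a limit would contradict descent.** Suppose that $(\beta^n)$ converges. By Theorems 1 and 2, $y_n$ tends to a critical point of $f$ in the interior of $B_2$. Hence $r_n\to1$ and $t_n\to\infty$, and the polar angles tend to some $\theta^*$ modulo $2\pi$. By (5),

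$$
|t_{n+1}-t_n|\le t_nt_{n+1}\delta_n=O(t_n^4e^{-t_n})\to0 .
$$

By (4), $w_n^2=o(h(u_n))$. With $s_n=t_n-\theta^*$, this gives

$$
\log f(y_n)=\log\varepsilon-\theta^*-s_n+2\sin s_n+o(1).
$$

Let $m_k\le n_k$ be the first times at which $s_n$ exceeds $2\pi k$ and $2\pi k+1$, respectively. The overshoots tend to zero, so

$$
\log f(y_{n_k})-\log f(y_{m_k})\to2\sin1-1>0 .
$$

This is impossible, because $f(y_n)$ is nonincreasing. □

## 5. DISCUSSIONS

The proof of Theorem 1 uses uniqueness only on the circles $\mathcal C(\beta^*,e_j)$ with $\beta^*\ne\pm e_j$. For continuous $Q$, a given cluster point is therefore a coordinate minimum point as soon as each of these at most $p$ circles has a unique minimizer, however ties are broken elsewhere.

Proposition 1 relies on a loss that is smooth but not analytic. It does not rule out convergence of the whole sequence for special objectives, such as the quadratic loss with a lasso penalty used in fitting single-index models.

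## REFERENCES

Absil, P.-A., Mahony, R., and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization* **16**, 531–547.

Bertsekas, D. P. (1999). *Nonlinear Programming*, 2nd ed. Athena Scientific.

Bolte, J. and Pauwels, E. (2022). Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming* **195**, 553–603.

Curry, H. B. (1944). The method of steepest descent for non-linear minimization problems. *Quarterly of Applied Mathematics* **2**, 258–261.

Luenberger, D. G. and Ye, Y. (2008). *Linear and Nonlinear Programming*, 3rd ed. Springer.

Ostrowski, A. M. (1966). *Solution of Equations and Systems of Equations*, 2nd ed. Academic Press.

Palis, J. and de Melo, W. (1982). *Geometric Theory of Dynamical Systems*. Springer.

Peng, L. and Vidal, R. (2023). Block coordinate descent on smooth manifolds: Convergence theory and twenty-one examples. arXiv:2305.14744.

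Razaviyayn, M., Hong, M., and Luo, Z.-Q. (2013). A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM Journal on Optimization* **23**, 1126–1153.

Tseng, P. (2001). Convergence of a block coordinate descent method for nondifferentiable minimization. *Journal of Optimization Theory and Applications* **109**, 475–494.

Zangwill, W. I. (1969). *Nonlinear Programming: A Unified Approach*. Prentice-Hall.

Zeng, P. and Wu, Y. (2013). Coordinate great circle descent algorithm with application to single-index models. *Statistics and Its Interface* **6**, 511–518.
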